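\documentclass[preprint,authoryear,11pt]{elsarticle}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ueff}{\mathrm{ueff}}
\newcommand{\thI}{\theta_{\mathrm{I}}}

\begin{document}
\begin{frontmatter}
\title{Simultaneous ultimate efficiency of designs for processes of Ornstein-Uhlenbeck type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study sampling designs for the equation $\dif X(t)=[a(t)+b(t)X(t)]\dif t+\sigma(t)\dif W(t)$. Suppose that every linear function of the drift parameters can be estimated with ultimate efficiency $1-\varepsilon$ from $n$ observations chosen for that function. We prove that a single design with at most $Kn$ points then has ultimate efficiency at least $1-(1+\alpha)\varepsilon$ under all optimality criteria. The constant $K$ depends only on $\alpha>0$, and not on the number of parameters or on the model, which may contain an unknown volatility parameter. For smooth models with known volatility, the sharp asymptotic bound on the ratio of the two sample sizes is $1.391\ldots$. As an example we determine, up to an absolute constant, how many observations are needed in a Gompertz model with known volatility and a multi-exponential treatment.
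\end{abstract}
\end{frontmatter}

\section{Introduction}

Consider a process $\{X(t)\}_{t\ge0}$ with a non-random initial value and
\begin{equation}\label{eq:model}
\dif X(t)=[a_{\thI,\theta_3}(t)+b_{\thI,\theta_3}(t)X(t)]\dif t+\sigma_{\theta_3}(t)\dif W(t),
\end{equation}
which may be sampled in the domain $\D=[T_*,T^*]$, $0<T_*<T^*$. The parameter of interest $\thI\in\R^m$ may include $X(0)$. The scalar volatility parameter $\theta_3$ is either known or a nuisance parameter. We assume that $a$, $b$, $\sigma$ are measurable in $t$ and continuously differentiable in the parameters. These functions, their parameter derivatives and $1/\sigma$ are assumed bounded on $[0,T^*]$, locally uniformly in the parameters. Everything is evaluated at a fixed guess of the parameter values.

A \emph{design} is a finite set $\tau\subset\D$ containing $T_*$ and $T^*$, and $|\tau|$ is the number of its interior points. Let $I(\tau)$ be its Fisher information matrix for $\thI$, which is a Schur complement if $\theta_3$ is unknown. Let $J$ be the information matrix for $\thI$ of the whole trajectory on $\D$, assumed nonsingular. Following a proposal of \cite{Paz07}, \cite{Lac14} computed $J$ and studied the \emph{ultimate efficiency}
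\[
\ueff(\tau\mid\Phi)=\Phi[I(\tau)]/\Phi[J],
\]
where $\Phi$ is an information function in the sense of \cite{Puk93}. Parameter-free bijections of the state do not change the information, so our results also cover Lacko's processes of Ornstein-Uhlenbeck type.

Under correlated observations a few well-placed points often recover nearly all of $J$. Lacko's Gompertz example shows that this can fail: fifteen equidistant observations may have an ultimate E-efficiency of little more than $70\%$. There are two conceivable reasons why a model might have no small efficient design. Some particular function of the parameters may be hard to estimate. Alternatively, each function may be easy on its own, while different functions call for different sampling times. How much can such a conflict between the parameters cost?

For known volatility, merging the designs for $m$ basis directions gives a bound in which both the sample size and the loss of efficiency are multiplied by $m$. We show that both factors can be replaced by absolute constants. For instance, if each linear function can be estimated with efficiency $1-\varepsilon$ using $n$ interior points, then one design with $10n$ interior points has efficiency at least $1-1.8\varepsilon$ for every $\Phi$ (Section~\ref{sec:main}). Section~\ref{sec:vol} extends this to unknown $\theta_3$, with larger constants. In Section~\ref{sec:sharp} we find the exact worst-case cost for dense designs and known volatility, which is less than $40\%$ more observations. The multi-parameter problem is thus reduced to one-parameter problems, and in Section~\ref{sec:gompertz} we use the reduction for a Gompertz model with arbitrarily many parameters.

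The closest earlier work is that of \cite{SY66,SY68}, who constructed asymptotically optimal designs for one and for several regression parameters, with the model and the criterion fixed. \cite{DPZ16} obtained designs and estimators that are optimal for all criteria in the limit. \cite{DKZ17} proposed finite designs with efficiencies of the form $1-O(n^{-2})$, where the constant depends on the model. \cite{PHM22} gave a computable upper bound on the value of a given criterion. For uncorrelated observations, the minimal efficiency over a class of criteria was studied by \cite{Har04}. We know of no earlier comparison of one-parameter and multi-parameter ultimate efficiencies that is free of the dimension.

Our argument averages over a Gaussian direction, an idea taken from the factorization theory of \cite{Mau74}. A related comparison of adaptive and fixed selections of coordinates of a Gaussian vector is due to \cite{LT18}.

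We use the following \emph{notation}. The Loewner order is $\preceq$, and $\partial$ is the gradient with respect to $\thI$. The intervals between neighbouring design points are called cells. The set of non-negative definite $m\times m$ matrices of trace one is $\W$. We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$.

\section{Information lost between sampling times}\label{sec:loss}

The two quantities to be compared differ only in the order of optimization.

\begin{definition}
The directional loss and the uniform loss of order $n$ are
\[
d_n=\sup_{x\ne0}\,\inf_{|\tau|\le n}\frac{x\T[J-I(\tau)]x}{x\T Jx},\qquad
u_n=\inf_{|\tau|\le n}\,\sup_{x\ne0}\frac{x\T[J-I(\tau)]x}{x\T Jx}.
\]
\end{definition}

Clearly $d_n\le u_n$. Information functions are isotonic and homogeneous, and $M\mapsto x\T Mx$ is one of them. Hence
\[
1-u_n=\sup_{|\tau|\le n}\,\inf_\Phi\,\ueff(\tau\mid\Phi).
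\]
The directional loss concerns only one-parameter submodels, and it is bounded by the worst loss under $c$-optimality. Indeed, let $\Phi_c[M]=\min\{y\T My:c\T y=1\}$. If $x\T Jx=1$ and $c=Jx$, then $\Phi_c[J]=1$ and $\Phi_c[I(\tau)]\le x\T I(\tau)x$. So $d_n\le\varepsilon$ whenever each $c\neq0$ admits a design with $|\tau|\le n$ and $\ueff(\tau\mid\Phi_c)\ge1-\varepsilon$.

Let $I_0(\tau)$ be the information matrix for $\thI$ when $\theta_3$ is known, and put
\[
U(s,t)=\int_s^t\frac{\partial a(\nu)+\partial b(\nu)X(\nu)}{\sigma(\nu)}\,\dif W(\nu).
\]
The matrix $J$ is the information in $X(T_*)$ for known $\theta_3$, plus $\Var[U(T_*,T^*)]$. This is the $\thI$-block of the matrix in Theorem~3 of \cite{Lac14}.

\begin{definition}
A loss kernel is a continuous function $L(s,t)$, $T_*\le s\le t\le T^*$, whose values are non-negative definite $m\times m$ matrices, such that $L(s,s)=0$ and
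\begin{equation}\label{eq:super}
L(s,\nu)+L(\nu,t)\preceq L(s,t)\qquad\text{for }s\le\nu\le t.
\end{equation}
We write $L(\tau)$ for the sum of $L$ over the cells of $\tau$.
\end{definition}

\begin{lemma}\label{lem:kernel}
The function $L(s,t)=\E\,\Var[U(s,t)\mid X(s),X(t)]$ is a loss kernel, and $J-I_0(\tau)=L(\tau)$.
\end{lemma}

\begin{proof}
By Girsanov's theorem, $U(s,t)$ is the score of the path on $[s,t]$ given $X(s)$. The score of a statistic is the conditional expectation of the full score, so the transition from $X(s)$ to $X(t)$ has the score $\E[U(s,t)\mid X(s),X(t)]$. Its expected information is therefore $\Var[U(s,t)]-L(s,t)$. For a Markov process the informations of successive transitions add up \citep[Lemma~2]{Lac14}, which gives $J-I_0(\tau)=L(\tau)$.

Inequality \eqref{eq:super} now says that an extra observation at $\nu$ does not decrease the information. The transitions are Gaussian, and their coefficients, together with the parameter derivatives, are continuous in $(s,t)$. This gives continuity for $s<t$. Continuity on the diagonal follows from $0\preceq L(s,t)\preceq\Var[U(s,t)]$.
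\end{proof}

\section{One design for all criteria}\label{sec:main}

Let $Z$ be standard normal with density $\varphi$. For $0<p<1$ define $z_p$ by $\Pr(|Z|>z_p)=p$, and set
\[
\psi(p)=\E[Z^2;\,|Z|\le z_p]=1-p-2z_p\varphi(z_p).
\]
The function $\psi$ is continuous and decreasing, $\psi(0.1)>0.56$, and $\psi(p)=1-O(p\ln(1/p))$ as $p\to0$.

\begin{lemma}\label{lem:gauss}
Let $\xi$ be a centred normal vector with covariance matrix $\Sigma$, let $M\succeq0$, and let $A$ be any event with $\Pr(A)\ge1-p$. Then $\E[1_A\,\xi\T M\xi]\ge\psi(p)\,\tr(\Sigma M)$.
\end{lemma}

\begin{proof}
After splitting $M$ into matrices of rank one, it suffices to show that $\E[1_AZ^2]\ge\psi(p)$. With $B=\{|Z|\le z_p\}$ we have $(1_A-1_B)(Z^2-z_p^2)\ge0$. Hence $\E[1_AZ^2]-\psi(p)\ge z_p^2[\Pr(A)-\Pr(B)]\ge0$.
\end{proof}

The next proposition is the core of the paper. We draw a random direction, take a design suited to it, and place the points of a fixed design at the quantiles of the resulting average distribution of sampling times. A fixed-point argument selects the distribution of the direction.

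\begin{proposition}\label{prop:main}
Let $L$ be any loss kernel, $Q$ a symmetric matrix and $k\ge n\ge1$. Suppose that for each $x\in\R^m$ there is a design $\tau$ with $|\tau|\le n$ and $x\T L(\tau)x\le x\T Qx$. Then there is a design $\eta$ with $|\eta|\le k$ and
\[
\psi\Big(\frac{n}{k+1}\Big)L(\eta)\preceq Q.
\]
\end{proposition}

\begin{proof}
Fix $\alpha\in(0,1)$, and put $Q_\alpha=Q+\alpha\,\mathrm{Id}$ and $p=(n+\alpha)/(k+1)$. By compactness there are finitely many designs $\tau_j$, $|\tau_j|\le n$, such that the open sets $\{x:x\T L(\tau_j)x<x\T Q_\alpha x\}$ cover the unit sphere. Let $\{\chi_j\}$ be a continuous partition of unity subordinate to this cover.

For $\Sigma\in\W$ let $\xi=\Sigma^{1/2}G$, where $G$ is standard normal in $\R^m$. Then $\xi\ne0$ almost surely. Given $\xi$, choose $\tau=\tau_j$ with probability $\chi_j(\xi/\|\xi\|)$. Thus
\begin{equation}\label{eq:random}
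\xi\T L(\tau)\xi\le\xi\T Q_\alpha\xi\quad\text{almost surely}.
\end{equation}
The probabilities $\pi_j(\Sigma)=\E\chi_j(\xi/\|\xi\|)$ are continuous in $\Sigma$ by dominated convergence.

For a Borel set $B\subset\D$, let $\mu_\Sigma(B)$ be the expected number of interior points of $\tau$ in $B$, plus $\alpha$ times the uniform probability of $B$. The total mass of $\mu_\Sigma$ is at most $(k+1)p$. Let $F_\Sigma$ be its distribution function, and define
\[
\eta_i(\Sigma)=\inf\{t\in\D:F_\Sigma(t)\ge ip\},\qquad i=0,\ldots,k+1,
\]
with $\inf\emptyset=T^*$. These points form a design $\eta(\Sigma)$ with at most $k$ interior points, and each open interval $(\eta_{i-1},\eta_i)$ has $\mu_\Sigma$-mass at most $p$. Every $F_\Sigma$ increases at a rate of at least $\alpha/(T^*-T_*)$, and $\sup|F_\Sigma-F_{\Sigma'}|\le n\sum_j|\pi_j(\Sigma)-\pi_j(\Sigma')|$. Therefore the points $\eta_i(\Sigma)$ and the matrix $L(\eta(\Sigma))$ are continuous in $\Sigma$.

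Let $A_i$ be the event that $\tau$ has no point in $(\eta_{i-1},\eta_i)$. By Markov's inequality, $\Pr(A_i)\ge1-p$. On $A_i$ the interval $[\eta_{i-1},\eta_i]$ lies within one cell of $\tau$, so \eqref{eq:super} and $L\succeq0$ give
\[
L(\tau)\succeq\sum_{i=1}^{k+1}1_{A_i}L(\eta_{i-1},\eta_i).
\]
We insert this in \eqref{eq:random}, take expectations, and apply Lemma~\ref{lem:gauss} to each summand. With $H(\Sigma)=\psi(p)L(\eta(\Sigma))-Q_\alpha$, the result is
\[
\tr[\Sigma H(\Sigma)]\le0\qquad\text{for all }\Sigma\in\W.
\]

We finish with the standard argument for variational inequalities \citep{HS66}. By Brouwer's theorem, some $\Sigma\in\W$ equals the Euclidean projection of $\Sigma+H(\Sigma)$ onto the compact convex set $\W$. For this $\Sigma$ and every $\Sigma'\in\W$ we have $\tr[\Sigma'H(\Sigma)]\le\tr[\Sigma H(\Sigma)]\le0$. Hence $H(\Sigma)\preceq0$. Finally, let $\alpha\to0$ along a sequence for which the points $\eta_i$ converge, and use the continuity of $L$ and $\psi$.
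\end{proof}

\begin{theorem}\label{thm:known}
Let $\theta_3$ in model \eqref{eq:model} be known. Then, for all $k\ge n\ge1$,
\[
u_k\le\frac{d_n}{\psi(n/(k+1))}.
\]
In particular, $u_{10n}\le1.8\,d_n$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:main} to the kernel of Lemma~\ref{lem:kernel} with $Q=\varepsilon J$, and let $\varepsilon\downarrow d_n$.
\end{proof}

The factor in Theorem~\ref{thm:known} is $1+O(p\ln(1/p))$ for small $p=n/(k+1)$. As a bound for all models, this is optimal up to the logarithm. To see it, split $\D$ into $m=k+2$ equal blocks, and take a Brownian motion started at zero with no drift before $T_*$ and a separate unknown constant drift on each block. A design with $k$ interior points provides only $k+1$ informative increments, so $u_k=1$. For any $x$, some $n-1$ cyclically consecutive blocks carry at least the fraction $(n-1)/m$ of $\|x\|^2$, and $n$ interior points isolate each of them. Thus $d_n\le1-(n-1)/(k+2)$. We do not know whether the logarithm is needed.

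The theorem holds for any Markov process whose information loss is given by a loss kernel, but it fails for general Gaussian processes. Let $v$ map $\D$ continuously onto the unit sphere of $\R^m$, and let $X(t)=v(t)\T(\thI+G)$ with $G$ standard normal. Each $c\T\thI$ is estimated with ultimate efficiency one from a single observation. Nevertheless, every design with fewer than $m$ points has a singular information matrix.

\section{Unknown volatility parameter}\label{sec:vol}

If $\theta_3$ is unknown, then $J-I(\tau)$ is no longer a sum over cells. Let $S_\tau$ and $Z_\tau$ be the scores of the design $\tau$ for $\thI$ and $\theta_3$, and put $g(\tau)=\E[S_\tau Z_\tau]$ and $i(\tau)=\E Z_\tau^2$. Then
\[
J-I(\tau)=L(\tau)+N(\tau),\qquad N(\tau)=g(\tau)g(\tau)\T/i(\tau),
\]
with $N(\tau)=0$ if $i(\tau)=0$. For $\tau\subset\omega$, the pair $(S_\tau,Z_\tau)$ is the conditional expectation of $(S_\omega,Z_\omega)$ given the observations at $\tau$. Since $x\T I(\tau)x=\min_y\E(x\T S_\tau+yZ_\tau)^2$, the matrix $L+N$ decreases when points are added. Our plan is to spend some observations on making $N$ insensitive to the addition of further points.

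\begin{theorem}\label{thm:unknown}
Let $\theta_3$ be unknown. Let $r\ge100$ and $k\ge n\ge1$ be integers such that $\psi=\psi(n/(k+1))\ge1/2$. Then
\[
u_{(r+1)(2k+1)}\le\Big(1+\frac{15}{\sqrt r}\Big)\frac{d_n}{\psi}.
\]
Consequently, for each $\alpha>0$ there is an integer $K$, depending only on $\alpha$, such that $u_{Kn}\le(1+\alpha)d_n$ for all $n\ge1$ and all models \eqref{eq:model}.
\end{theorem}

\begin{proof}
Fix $\varepsilon>d_n$. For each $x$ choose $\tau_x$ with $|\tau_x|\le n$ and $x\T[L(\tau_x)+N(\tau_x)]x\le\varepsilon x\T Jx$. As $N\succeq0$, Proposition~\ref{prop:main} gives $\eta_0$ with $|\eta_0|\le k$ and $L(\eta_0)\preceq\varepsilon J/\psi\preceq2\varepsilon J$.

The number $i(\tau)$ is a sum of non-negative terms, one for $X(T_*)$ and one for each cell. By our assumptions on the coefficients these terms are uniformly bounded, so $M_j=\sup_{|\tau|\le j}i(\tau)$ is finite. Take $j=r(2k+1)$. The cells of a design with $j+2k$ interior points form $r+1$ groups of $2k+1$ consecutive cells. Deleting the $2k$ inner points of the least informative group reduces $i$ by at most the fraction $1/(r+1)$. Hence $M_{j+2k}\le(1+1/r)M_j$.

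If $M_j=0$, then $N(\eta_0)=0$ and $\eta_0$ suffices. Otherwise put $\beta=2/r$, choose $\zeta_0$ with $|\zeta_0|\le j$ and $(1+\beta)i(\zeta_0)\ge M_{j+2k}$, and let $\zeta=\zeta_0\cup\eta_0$. Call $\omega$ an extension if $\omega=\zeta\cup\tau$ with $|\tau|\le k$. Every extension satisfies
\[
i(\zeta)\le i(\omega)\le(1+\beta)i(\zeta).
\]

Fix $x$ with $x\T Jx=1$, and put $y(\omega)=x\T g(\omega)/\sqrt{i(\zeta)}$. We have $g(\omega)-g(\zeta)=\E[(S_\omega-S_\zeta)(Z_\omega-Z_\zeta)]$. Moreover,
\[
\E[x\T(S_\omega-S_\zeta)]^2\le x\T L(\zeta)x\le2\varepsilon,\qquad \E(Z_\omega-Z_\zeta)^2\le\beta\,i(\zeta).
\]
It follows that, for every extension,
\[
|y(\omega)-y(\zeta)|\le\sqrt{2\beta\varepsilon},\qquad
x\T N(\omega)x\le y(\omega)^2\le(1+\beta)\,x\T N(\omega)x.
\]
The extension $\zeta\cup\tau_x$ has $y^2\le(1+\beta)\varepsilon$. Since $\beta\le1/50$, all extensions therefore have $|y|\le1.41\sqrt\varepsilon\le\sqrt{2\varepsilon}$. Consequently $|x\T[N(\omega)-N(\zeta)]x|\le(2\beta+4\sqrt\beta)\varepsilon$. As $x$ was arbitrary, with $\beta'=5\sqrt\beta$ we obtain
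\begin{equation}\label{eq:frozen}
-\beta'\varepsilon J\preceq N(\omega)-N(\zeta)\preceq\beta'\varepsilon J\qquad\text{for every extension }\omega.
\end{equation}

Let $L^\zeta(s,t)$ be the sum of $L$ over the intervals into which $\zeta$ cuts $[s,t]$. This is a loss kernel, and $L^\zeta(\tau)=L(\zeta\cup\tau)$. By \eqref{eq:frozen}, we have $x\T L^\zeta(\tau_x)x\le x\T Qx$ for all $x$, where $Q=(1+\beta')\varepsilon J-N(\zeta)$. Proposition~\ref{prop:main} now provides an extension $\omega$ with $L(\omega)\preceq Q/\psi$. Using \eqref{eq:frozen} once more,
\[
L(\omega)+N(\omega)\preceq Q/\psi+N(\zeta)+\beta'\varepsilon J\preceq(1+2\beta')\varepsilon J/\psi.
\]
Here $|\omega|\le j+2k$ and $2\beta'\le15/\sqrt r$. Let $\varepsilon\downarrow d_n$. The last assertion follows by taking $r$ and $k/n$ large.
\end{proof}

\section{The sharp constant for dense designs}\label{sec:sharp}

The preceding bounds hold for all sample sizes and need no smoothness in $t$. For smooth models and large samples the worst case can be found exactly. In this section $\theta_3$ is known, the functions $a$, $b$, $\sigma$ are continuous on $\D$, and $A=\sigma^{-2}\partial a$ and $B=\sigma^{-2}\partial b$ are continuously differentiable on $\D$. The following expansion is of a known type; see \cite{SY66} for regression and \cite{AM03} for stationary diffusions.

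\begin{lemma}\label{lem:local}
There is a continuous function $C(t)\succeq0$ such that, uniformly as $\Delta=t-s\to0$,
\[
L(s,t)=\tfrac1{12}\Delta^3C(s)+o(\Delta^3).
\]
\end{lemma}

\begin{proof}
It\=o's formula for $AX+BX^2/2$ shows that $U(s,t)$ is a function of $(X(s),X(t))$ minus $\int_s^tV(\nu,X(\nu))\dif\nu$, where
\[
V(\nu,y)=A'y+\tfrac12B'y^2+\tfrac12B\sigma^2+(A+By)(a+by).
\]
Write $X=M+R$ with $M(\nu)=\E[X(\nu)\mid X(s),X(t)]$. The process $R$ is independent of $(X(s),X(t))$, and $\e^{-\int b}R$ is a time-changed Brownian bridge. For $\nu\le\nu'$ the covariance of $R$ is therefore $\sigma^2(s)(\nu-s)(t-\nu')\Delta^{-1}(1+o(1))$. Its integral over $[s,t]^2$ is $\sigma^2(s)\Delta^3(1+o(1))/12$.

Now $V(\nu,X)=V(\nu,M)+V_y(\nu,M)R+V_{yy}R^2/2$. The first term depends only on the end values. The integral of the last has $L^2$-norm $O(\Delta^2)$. In the middle term, $V_y(\nu,M(\nu))-V_y(s,X(s))\to0$ in $L^2$, uniformly. This gives the claim with $C(s)=\sigma^2(s)\E[V_yV_y\T]$, where $V_y$ is evaluated at $(s,X(s))$.
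\end{proof}

Let $O=(O_1,\ldots,O_m)\T$ be uniform on the sphere of radius $\sqrt m$, and put
\[
\kappa_m=\big(\E|O_1|^{2/3}\big)^{-3/2}
=\left(\frac{m^{1/3}\,\Gamma(5/6)\,\Gamma(m/2)}{\sqrt\pi\,\Gamma(m/2+1/3)}\right)^{-3/2}.
\]
Thus $\kappa_1=1$, $\kappa_2\approx1.174$ and $\kappa_3\approx1.242$.

\begin{theorem}\label{thm:sharp}
The limits $d=\lim n^2d_n$ and $u=\lim n^2u_n$ exist, and
\[
d\le u\le\kappa_m^2\,d.
\]
For each $m$ the constant is the best possible, and
\[
\sup_m\kappa_m=\big(2^{1/3}\Gamma(5/6)/\sqrt\pi\big)^{-3/2}=1.391\ldots.
\]
\end{theorem}

\begin{proof}
After a linear reparametrization we may assume $J=\mathrm{Id}$. For $\Sigma\succeq0$ and a continuous positive probability density $\varrho$ on $\D$, put
\[
F(\Sigma)=\frac1{12}\Big(\int_\D[\tr\,\Sigma C(t)]^{1/3}\dif t\Big)^3,\qquad
M_\varrho=\frac1{12}\int_\D\frac{C(t)}{\varrho^2(t)}\dif t.
\]
We first identify the limits by the method of Sacks and Ylvisaker. By Lemma~\ref{lem:local}, the designs formed by the quantiles of $\varrho$ satisfy $n^2L(\tau_n)\to M_\varrho$. H\"older's inequality gives $\inf_\varrho\tr(\Sigma M_\varrho)=F(\Sigma)$, the infimum being approached by $\varrho\propto[\tr\,\Sigma C+\alpha]^{1/3}$ as $\alpha\downarrow0$.

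Conversely, take any designs with $|\tau_n|\le n$ and add $\lfloor\sqrt n\rfloor$ equidistant points, which can only reduce the loss. There are now at most $n'=n(1+o(1))$ cells, all of them short. Lemma~\ref{lem:local} and the inequality $\sum y_i^3\ge(\sum y_i)^3/n'^2$ for $y_i\ge0$ give $\liminf n^2\tr[\Sigma L(\tau_n)]\ge F(\Sigma)$.

These bounds yield
\[
d=\max_{\|x\|=1}F(xx\T),\qquad
u=\inf_\varrho\max_{\Sigma\in\W}\tr(\Sigma M_\varrho)=\max_{\Sigma\in\W}F(\Sigma).
\]
For the first formula we use that, by compactness, finitely many densities serve all unit vectors up to any prescribed error. For the second we use the minimax theorem: $\tr(\Sigma M_\varrho)$ is convex in $\varrho$ and linear in $\Sigma$, and $\W$ is compact and convex.

Fix $\Sigma\in\W$ and let $\xi=\Sigma^{1/2}O$. The variable $\xi\T C(t)\xi$ is distributed as $\sum_l\lambda_lO_l^2$, where $\lambda_l\ge0$ and $\sum_l\lambda_l=\tr\,\Sigma C(t)$. Concavity of the cube root gives
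\[
\E[\xi\T C(t)\xi]^{1/3}\ge\kappa_m^{-2/3}[\tr\,\Sigma C(t)]^{1/3}.
\]
Integrating over $\D$ and using $\E\|\xi\|^2=1$, we get
\[
\kappa_m^{-2/3}F(\Sigma)^{1/3}\le\E\,F(\xi\xi\T)^{1/3}\le d^{1/3}\,\E\|\xi\|^{2/3}\le d^{1/3}.
\]
Hence $u\le\kappa_m^2d$.

For sharpness let $m\ge2$ and $\D=[1,2]$. Take a continuous curve $v$ on the unit sphere with $v(t+1/2)=-v(t)$. Its occupation measure over a period can be made arbitrarily close, in the weak sense, to the uniform distribution. Take also a smooth $f_0$ with $\int_\D f_0f_0\T=\mathrm{Id}$. Consider a Brownian motion started at zero, with no drift before time $1$ and with drift $\thI\T f(t)$ on $\D$, where
\[
f(t)=f_0(t)+l^{-1/2}\int_0^{lt}v(\nu)\dif\nu.
\]
Here $C=f'f'{}\T$. As $l\to\infty$ we have $J\to\mathrm{Id}$ and $l^{-1/2}f'(t)-v(lt)\to0$ uniformly. Therefore
\[
\frac{12d}{l}\to\max_{\|x\|=1}\Big(\int_0^1|x\T v(\nu)|^{2/3}\dif\nu\Big)^3,\qquad
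\liminf\frac{12u}{l}\ge\frac1m,
\]
where for $u$ we took $\Sigma$ proportional to the identity. The first limit can be made arbitrarily close to $1/(m\kappa_m^2)$.

Finally, $Z$ is distributed as $O_1\|G\|/\sqrt m$ with $O$ and $G$ independent. Jensen's inequality gives $\E|Z|^{2/3}\le\E|O_1|^{2/3}$, and equality holds in the limit $m\to\infty$. This identifies $\sup_m\kappa_m$.
\end{proof}

If $d>0$, the hardest direction needs asymptotically $\sqrt{d/\varepsilon}$ observations to reach efficiency $1-\varepsilon$. By Theorem~\ref{thm:sharp}, at most $39.2\%$ more observations give this efficiency for all criteria at once, however many parameters there are.

\section{Example: Gompertz growth under treatment}\label{sec:gompertz}

We add to the Gompertz model a time-dependent treatment effect, as in \cite{AG06}, and give it the multi-exponential form usual in pharmacokinetics:
\begin{equation}\label{eq:gompertz}
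\dif Y(t)=\Big[\rho-\sum_{j=1}^q\alpha_j\e^{-\lambda_jt}-\delta\ln Y(t)\Big]Y(t)\dif t+\gamma Y(t)\dif W(t).
\end{equation}
Here $Y(0)$ is known, $\delta,\gamma>0$, the $\alpha_j$ are non-zero, and the $\lambda_j$ are real, non-zero and distinct. The vector $\thI$ consists of the $m=2q+2$ parameters $\rho,\delta,\alpha_j,\lambda_j$, and $\theta_3=\gamma$. The case $q=0$ is Lacko's example. The process $X=\ln Y$ satisfies \eqref{eq:model} with $a(t)=\rho-\gamma^2/2-\sum_j\alpha_j\e^{-\lambda_jt}$, $b=-\delta$ and $\sigma=\gamma$.

The rates $\lambda_j$ may nearly coincide or lie on very different scales, and we want a bound that is uniform in them. Theorem~\ref{thm:known} allows us to treat one function at a time, with points adapted to that function. The required estimate is an analogue of an inequality of \cite{Pek86} for rational functions. Its proof uses slowly varying envelopes as in \cite{Tao01}. It also uses Crofton's formula: the length of a smooth curve on a finite-dimensional unit sphere is $\pi$ times its mean number of intersections with a uniformly random hyperplane through the origin \citep{EK95}.

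\begin{proposition}\label{prop:exp}
Let $f$ solve a homogeneous linear differential equation of order $m$ with constant coefficients and real characteristic roots. On any compact interval and for any $n\ge1$, there is a step function $f_n$ with at most $n$ jumps such that, in the $L^2$-norm,
\[
\|f_n\|\le\|f\|\qquad\text{and}\qquad\|f-f_n\|\lesssim\frac mn\|f\|.
\]
\end{proposition}

\begin{proof}
We may assume that the interval is $[0,1]$ and $\|f\|=1$. By symmetry it suffices to treat $(0,1/2]$ with at most $n/2$ division points. Put $h_j=2^{-j}$ and $D_j=[h_{j+1},h_j]$. Define
\[
e_0=1,\qquad e_j=\int_{D_j}f^2\quad(j\ge1),\qquad \bar e_j=\max_{l\ge0}2^{-|j-l|/4}e_l.
\]
Then $\sum_je_j\le2$ and $\sum_j\bar e_j\lesssim1$.

For $0<t\le1/8$ consider the vector $P(t)=(1,f(t+\cdot))$ in the Hilbert space $\R\oplus L^2((0,3/4),s^{-1/2}\dif s)$. Translates of $f$ solve the same equation, so the curve $P$ lies in a finite-dimensional subspace. Every linear functional of $P(t)$ solves an equation of order $m+1$ with real roots. By Rolle's theorem it has at most $m$ zeros, unless it vanishes identically. The curve $P/\|P\|$ therefore has length at most $\pi m$. Its speed is $\vartheta=\min_c\|P'-cP\|/\|P\|$. With $\Lambda_j=\int_{D_{j+2}}\vartheta$ we thus have $\sum_{j\ge1}\Lambda_j\le\pi m$.

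By Fubini's theorem, the mean of $\|P\|^2$ over $D_{j+2}$ is $\lesssim\sum_{l\le j+2}2^{l/2}e_l\lesssim2^{j/2}\bar e_j$. Markov's inequality provides a point $t_j\in D_{j+2}$ with
\begin{equation}\label{eq:tj}
\|P(t_j)\|^2\lesssim2^{j/2}\bar e_j,\qquad \vartheta(t_j)\lesssim\Lambda_j/h_j.
\end{equation}

Next we bound $f'$. Let $0\le\chi\le1$ be equal to one on $D_j$ and supported in $[h_j/4,3h_j/2]$, with $|\chi'|\le4/h_j$. Integration by parts gives $\langle\chi f',\chi f\rangle=-\langle\chi'f,\chi f\rangle$. Projecting $\chi f'$ onto $\chi f$, we obtain
\[
\|\chi f'\|^2\le\min_c\|\chi(f'-cf)\|^2+\|\chi'f\|^2
\lesssim2^{-j/2}\vartheta(t_j)^2\|P(t_j)\|^2+h_j^{-2}\bar e_j.
\]
Define $w_j>0$ by $w_j^3=(1+\Lambda_j)^2\bar e_j$. By \eqref{eq:tj},
\begin{equation}\label{eq:w}
h_j^2\int_{D_j}f'^2\lesssim w_j^3,\qquad\int_{D_j}f^2\le w_j^3.
\end{equation}

Call $j\ge1$ a peak if $\bar e_j=e_j$. We claim that there are $\lesssim m$ peaks. If $j$ is a peak, the part of $P(t_j)$ on $\{s\ge h_j/4\}$ has squared norm at least $2^{j/2}e_j\gtrsim\|P(t_j)\|^2$. If $j'>j$ is another peak, the part of $P(t_{j'})$ on the same set has squared norm
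\[
\lesssim\sum_{l\le j+1}2^{l/2}e_l\lesssim2^{(j+j')/4}e_{j'}\le2^{-(j'-j)/4}\|P(t_{j'})\|^2.
\]
Once $j'-j$ exceeds an absolute constant, the values of $P/\|P\|$ at $t_j$ and $t_{j'}$ are thus separated by an absolute constant. The bound on the length proves the claim.

An index attaining the maximum in the definition of $\bar e_j$ is a peak or zero. Hence $\sum_j\bar e_j^{1/3}\lesssim\sum_le_l^{1/3}$, where $l$ runs over zero and the peaks. By H\"older's inequality this sum is $\lesssim m^{2/3}$, and then
\[
w:=\sum_{j\ge1}w_j\le\sum_j\bar e_j^{1/3}+\Big(\sum_j\Lambda_j\Big)^{2/3}\Big(\sum_j\bar e_j\Big)^{1/3}\lesssim m^{2/3}.
\]

Put $\lambda=6w/n$. If $w_j<\lambda$, let $f_n=0$ on $D_j$. Otherwise cut $D_j$ into $\lceil w_j/\lambda\rceil$ equal parts, and let $f_n$ be the mean of $f$ on each part. This uses at most $3w/\lambda=n/2$ points and does not increase the norm. In both cases \eqref{eq:w}, together with the Poincar\'e inequality in the second case, gives $\int_{D_j}(f-f_n)^2\lesssim\lambda^2w_j$. The sum over $j$ is $\lesssim w^3/n^2\lesssim m^2/n^2$.
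\end{proof}

\begin{theorem}\label{thm:gompertz}
Consider model \eqref{eq:gompertz} and put $T=T^*-T_*$. There is an absolute constant $C$ such that, for every $k\ge1$, some design with $|\tau|\le k$ satisfies
\[
\ueff(\tau\mid\Phi)\ge1-C\,\frac{(m+\delta T)^2}{k^2}-C\,\frac{1+\delta T+\gamma^2T^*}{k}
\]
for all information functions $\Phi$. If $\gamma$ is known, the last term can be omitted. Conversely, a design with ultimate efficiency at least $1/2$ for all $\Phi$ has at least $\max(m-1,\delta T/4)$ points.
\end{theorem}

\begin{proof}
Let $\tilde X=X-\E X$ and $v(t)=\Var X(t)=\gamma^2\int_0^t\e^{-2\delta\nu}\dif\nu$. For a direction $x$ put $\beta=x\T\partial b$ and $f=x\T\partial a+\beta\,\E X$. The function $f$ solves an equation of order $m$ with the roots $0$, $-\delta$ and the double roots $-\lambda_j$. We have
\begin{equation}\label{eq:score}
x\T U(s,t)=\frac1\gamma\int_s^tf\,\dif W+\frac\beta\gamma\int_s^t\tilde X\,\dif W.
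\end{equation}
Since $v$ is concave and non-negative, $\int_\D v\ge Tv(T^*)/2$. Hence
\begin{equation}\label{eq:Jlow}
x\T Jx\ge\frac{\|f\|^2}{\gamma^2}+\frac{\beta^2Tv(T^*)}{2\gamma^2}+\frac{\beta^2}2\big[\partial_\delta\ln v(T_*)\big]^2,
\end{equation}
where the norm is that of $L^2(\D)$. In particular, $J$ is nonsingular. From now on let $x\T Jx=1$.

Suppose first that $\gamma$ is known. Form a design from the jumps of the function $f_n$ of Proposition~\ref{prop:exp} and $n$ equidistant interior points. Each cell $[s,t]$ has length $\Delta\le T/n$. By Lemma~\ref{lem:kernel}, $x\T L(s,t)x$ is the squared $L^2$-distance of \eqref{eq:score} from the functions of $(X(s),X(t))$. We bound this distance for the two terms separately.

The integral $\int_s^t\e^{-\delta(t-\nu)}\dif W(\nu)$ is a function of $(X(s),X(t))$. We may therefore approximate $f(\nu)$ by $f_n(\nu)\e^{-\delta(t-\nu)}$ on each cell. Summed over the cells, the first term contributes
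\[
\lesssim\gamma^{-2}\big(\|f-f_n\|^2+(\delta T/n)^2\|f_n\|^2\big)\lesssim(m+\delta T)^2/n^2.
\]

By It\=o's formula, the second term differs from a function of $(X(s),X(t))$ by
\[
\beta\delta\gamma^{-2}\int_s^t[\tilde X^2(\nu)-\tilde X^2(s)]\dif\nu.
\]
We have $\E[\tilde X(\nu)-\tilde X(s)]^2\le2\gamma^2\Delta$ and $\E[\tilde X(\nu)+\tilde X(s)]^2\le4v(T^*)$. By normality, the displayed variable has second moment $\lesssim\beta^2\delta^2\gamma^{-2}\Delta^3v(T^*)$. By \eqref{eq:Jlow}, the sum over the cells is $\lesssim(\delta T/n)^2$.

Thus $d_{2n}\lesssim(m+\delta T)^2/n^2$. Theorem~\ref{thm:known}, with $n=\lfloor k/4\rfloor$, yields a design with $|\tau|\le k$ and $L(\tau)\preceq C(m+\delta T)^2k^{-2}J$. For $k<4$ this bound is trivial.

Now let $\gamma$ be unknown. Enlarge $\tau$ so that $|\tau|=k$; it remains to bound $N(\tau)$. Let $\Delta_0=T_*$, let $\Delta_1,\ldots,\Delta_{k+1}$ be the cell lengths, and let $\epsilon_0,\ldots,\epsilon_{k+1}$ be the standardized innovations of the observations. The conditional variances are $v(\Delta_l)$, and
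\[
Z_\tau=\gamma^{-1}\sum_l(\epsilon_l^2-1)-\gamma S_{\tau,\rho},
\]
where $S_{\tau,\rho}$ is the score for $\rho$. This score is linear in the $\epsilon_l$, and its variance is at most $T^*/\gamma^2$. Hence $i(\tau)\ge2(k+2)/\gamma^2$ and
\[
\gamma\,|x\T g(\tau)|\le|\beta|\sum_l|\partial_\delta\ln v(\Delta_l)|+\gamma\sqrt{T^*}
\le\sqrt2+2|\beta|T+\gamma\sqrt{T^*}.
\]
Here we used \eqref{eq:Jlow} for $l=0$, and $|\partial_\delta\ln v(\Delta)|\le2\Delta$ for $l\ge1$. As $v(T^*)\ge\gamma^2T/(1+2\delta T)$, inequality \eqref{eq:Jlow} also gives $\beta^2T^2\le2(1+2\delta T)$. So $x\T N(\tau)x\lesssim(1+\delta T+\gamma^2T^*)/k$, as required.

For the converse, the $m-1$ components of $\thI$ other than $\delta$ enter only the mean of the observations. With fewer than $m-1$ points, $I(\tau)$ is therefore singular. Furthermore, the $l$th observation adds $2\tanh(\delta\Delta_l/2)/(\delta\gamma^2)\le2/(\delta\gamma^2)$ to the $\rho\rho$-entry of $I_0(\tau)$, whereas $J_{\rho\rho}\ge T/\gamma^2$. Half of $J_{\rho\rho}$ cannot be reached with fewer than $\delta T/4$ points.
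\end{proof}

Theorem~\ref{thm:gompertz} shows when a small design can be efficient in this model. If $\gamma$ is known, or if $\gamma^2T^*\lesssim m+\delta T$, the number of observations needed to reach ultimate efficiency $1/2$ under all criteria is of exact order $m+\delta T$. This is the number of parameters plus the number of relaxation times in the experimental domain. The amplitudes and rates of the treatment affect where the observations should be taken, but they change the required number by at most an absolute factor.

\end{document}
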